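# A Short Proof of the Restricted Isometry Property for Structurally-Subsampled Unitary Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**—Structurally-subsampled unitary matrices were introduced by Bajwa, Sayeed, and Nowak, who proved the restricted isometry property for those whose rows are randomly signed sums over randomly selected blocks of rows of a unitary matrix. Their proof rests on a chaining estimate of Rudelson and Vershynin and on a concentration inequality in Banach spaces. In this paper, we give a short proof whose only cited ingredients are the scalar inequalities of Hoeffding and Maclaurin. The idea is to write each squared measurement of a sparse vector exactly as the mean of an estimator whose sample size is set by a stopping rule. One union bound then covers all sparse vectors, and no approximation error has to be controlled. The proof yields the full theorem with one logarithmic factor to spare. We also record the consequence for the estimation of sparse multiple-antenna channels.

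## I. INTRODUCTION

### A. Background

Compressive sensing seeks to recover an $S$-sparse vector $\mathbf x\in\mathbb C^p$, meaning one with at most $S$ nonzero entries, from $n\ll p$ linear measurements $\mathbf{Ax}$. The standard sufficient condition for stable and efficient recovery is the *restricted isometry property* (RIP) of Candès and Tao [1].

*Definition 1:* For $\delta_S\in(0,1)$, we write $\mathbf A\in RIP(S,\delta_S)$ if every $S$-sparse $\mathbf x$ satisfies
$$(1-\delta_S)\|\mathbf x\|_2^2\le\|\mathbf{Ax}\|_2^2\le(1+\delta_S)\|\mathbf x\|_2^2. \tag{1}$$

For Gaussian matrices, the RIP follows from a union bound over a net. Now suppose that $\mathbf A$ consists of rescaled random rows of a $p\times p$ unitary matrix $\mathbf U$ with *coherence* $\mu_{\mathbf U}=\sqrt p\max_{i,j}|u_{i,j}|$. The same argument then requires $n$ to be quadratic in $S$, because one squared measurement can be $\mu_{\mathbf U}^2S$ times its mean. Nevertheless, Candès and Tao [2] and Rudelson and Vershynin [3] showed that $\mu_{\mathbf U}^2S$ rows suffice up to logarithmic factors. Their proofs, like the later ones reviewed in Section IV, approximate sparse vectors at many resolutions and then account for the errors.

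### B. Structurally-Subsampled Unitary Matrices

Some acquisition systems, such as multiple-antenna receivers, observe only superpositions of transform coefficients. Bajwa, Sayeed, and Nowak [4] modeled them by mixing the rows of $\mathbf U$ before subsampling. Their main theorem concerns the following ensemble.

*Definition 2:* Let $p=mk$ with $m,k$ positive integers, and let $a_1,\dots,a_p$ be independent uniform random signs. Let $\mathbf R$ be the $m\times p$ matrix whose $(i,j)$ entry is $a_j$ if $(i-1)k<j\le ik$ and zero otherwise. Independently of the signs, draw $\Omega$ uniformly from the $n$-element subsets of $\{1,\dots,m\}$. For a $p\times p$ unitary matrix $\mathbf U$, set
$$\mathbf A=\sqrt{m/n}\,(\mathbf{RU})_\Omega, \tag{2}$$
where the subscript retains the rows indexed by $\Omega$.

The case $k=1$ is ordinary row subsampling. The case $n=m$, with $\mathbf U$ a Fourier matrix, is the random demodulator of Tropp et al. [5].

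### C. Main Result

Our purpose is to give a simple proof of the following theorem. All logarithms are natural.

*Theorem 1 (Bajwa–Sayeed–Nowak [4]):* There are absolute constants $c_1,c_2>0$ with the following property. Let $p,S>2$ be integers, $z>1$, and $\delta_S\in(0,1)$. If
$$n\ge c_1z\,\mu_{\mathbf U}^2S\log^3p\,\log^2S, \tag{3}$$
then the matrix (2) belongs to $RIP(S,\delta_S)$ with probability exceeding $1-20\max\{\exp(-c_2\delta_S^2z),p^{-1}\}$.

The argument gives a stronger statement at no extra cost.

*Theorem 2:* There is an absolute constant $c_1>0$ with the following property. Let $p,S>2$ be integers and $\delta_S\in(0,1)$. If
$$n\ge c_1\delta_S^{-2}\mu_{\mathbf U}^2S\log^2p\,\log^2S, \tag{4}$$
then the matrix (2) belongs to $RIP(S,\delta_S)$ with probability exceeding $1-5/p$.

*Remark 1:* Theorem 2 implies Theorem 1 with $c_2=1$. If $\delta_S^2z<1$, the probability bound in Theorem 1 is negative. Otherwise (3) implies (4), since $\log p>1$.

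*Remark 2:* As in [4], we prove (1) for the scaling (2). Normalizing the columns exactly changes only the constants. Indeed, if (1) holds with parameter $\delta$, then the squared column norms lie in $[1-\delta,1+\delta]$, so the normalized matrix satisfies (1) with parameter $2\delta/(1-\delta)$.

We now fix some notation. Let $\mathbf v_1^{\mathsf H},\dots,\mathbf v_m^{\mathsf H}$ be the rows of $\sqrt m\,\mathbf{RU}$. They are independent, because they involve disjoint sets of signs. The empirical and expected averages of a function $h:\mathbb C^p\to\mathbb R$ are
$$\widehat Ph=\frac1n\sum_{i\in\Omega}h(\mathbf v_i),\qquad Ph=\frac1m\sum_{i=1}^m\mathbb E\,h(\mathbf v_i). \tag{5}$$
Let $\Sigma$ be the set of $S$-sparse unit vectors, and put
$$f_{\mathbf x}(\mathbf v)=|\mathbf v^{\mathsf H}\mathbf x|^2,\qquad g_{\mathbf x}(\mathbf v)=\|\mathbf v\|_\infty^2\,|\mathbf v^{\mathsf H}\mathbf x|^2.$$
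Since $\|\mathbf{Ax}\|_2^2=\widehat Pf_{\mathbf x}$, our task is to show that $\Delta\le\delta_S$, where
$$\Delta=\max_{\mathbf x\in\Sigma}\big|\widehat Pf_{\mathbf x}-1\big|. \tag{6}$$

### D. Organization

Section II proves Theorem 2, with one routine calculation left to the Appendix. Section III applies it to channel estimation. Section IV compares the proof with earlier ones and identifies the ideas it borrows.

## II. PROOF OF THE MAIN RESULT

The plan is to write every $f_{\mathbf x}$ as a mixture of functions from a fixed finite family. We compare $\widehat P$ with $P$ on that family by a union bound and then average. All random variables below take finitely many values, so all expectations are finite sums.

We use two classical facts. The first is *Hoeffding's inequality* [6, Theorem 2], applied to real and imaginary parts. If $\xi_1,\dots,\xi_\ell$ are independent complex random variables with $|\xi_q|\le b$, then for every $s>0$,
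$$\Pr\Big(\Big|\sum_{q=1}^\ell(\xi_q-\mathbb E\xi_q)\Big|>b\sqrt{\ell s}\Big)\le4e^{-s/4}. \tag{7}$$
The second is *Maclaurin's inequality* [7, Theorem 52]. If $\beta_1,\dots,\beta_m$ are positive and $\Omega$ is a uniformly random $n$-element subset of $\{1,\dots,m\}$, then
$$\mathbb E\prod_{i\in\Omega}\beta_i\le\Big(\frac1m\sum_{i=1}^m\beta_i\Big)^n. \tag{8}$$

First, we record that the rows are isotropic on average and that their entries are rarely large. Apart from independence, this is all we need to know about them.

*Lemma 1:* We have $Pf_{\mathbf x}=1$ for every $\mathbf x\in\Sigma$. Moreover, if $K^2=12\mu_{\mathbf U}^2\log p$, then with probability at least $1-4/p$,
$$(\widehat P+P)g_{\mathbf x}\le K^2(3+\Delta)\quad\text{for all }\mathbf x\in\Sigma. \tag{9}$$

*Proof:* The calculation is given in the Appendix. ∎

Second, we compare the two averages of a single function. The bound is a version of the self-normalized inequality of Bercu and Touati [8] for sampling without replacement.

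*Lemma 2:* Fix $h:\mathbb C^p\to\mathbb R$ and $\lambda,u>0$. With probability at least $1-2e^{-u}$,
$$|\widehat Ph-Ph|\le\frac\lambda2(\widehat P+P)h^2+\frac u{\lambda n}. \tag{10}$$

*Proof:* Replacing $h$ by $\lambda h$, we may assume $\lambda=1$. Every real $s$ satisfies $e^{s-s^2/2}\le1+s+s^2/2$. This follows from $s-s^2/2\le\log(1+s)$ when $s\ge0$, and from $e^s\le1+s+s^2/2$ when $s\le0$.

Put $\beta_i=\mathbb E\exp\big(h(\mathbf v_i)-h(\mathbf v_i)^2/2\big)$. The average of the $\beta_i$ is then at most $1+P(h+h^2/2)$. By independence and (8),
$$\mathbb E\exp\big(n\widehat P(h-h^2/2)\big)=\mathbb E\prod_{i\in\Omega}\beta_i\le\exp\big(nP(h+h^2/2)\big).$$
Markov's inequality gives $\widehat P(h-h^2/2)\le P(h+h^2/2)+u/n$ with probability at least $1-e^{-u}$. Apply this to $h$ and to $-h$. ∎

Third, we construct the finite family. Let $\mathcal D$ consist of the $4p$ vectors $\pm\sqrt{2S}\,\mathbf e_j$ and $\pm\mathrm i\sqrt{2S}\,\mathbf e_j$, where the $\mathbf e_j$ form the canonical basis. By Cauchy–Schwarz, each $\mathbf x\in\Sigma$ satisfies $\sum_j(|\operatorname{Re}x_j|+|\operatorname{Im}x_j|)\le\sqrt{2S}$. It is therefore the mean of a random element of $\mathcal D$, as in Maurey's empirical method [9].

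Two independent sample means then give an unbiased estimate of $f_{\mathbf x}(\mathbf v)$. Short samples are cheap in a union bound, but they are accurate enough only when $|\mathbf v^{\mathsf H}\mathbf x|$ is large. We let a third sample choose the length, separately for each $\mathbf v$.

Let $N$ be the power of two with $2S\le N<4S$, let $\mathcal L=\{1,2,4,\dots,N\}$, and let $\kappa=24\log S$. Since $S\ge3$, we have $2N\le S^3$, and so $|\mathcal L|=\log_2(2N)\le5\log S$.

Given a list $\omega=(X_q,Y_q,Z_q)_{q=1}^N\in\mathcal D^{3N}$, write $\bar X_\ell,\bar Y_\ell,\bar Z_\ell$ for the averages of the first $\ell$ terms of its three sequences. For $\mathbf v\in\mathbb C^p$, put $b=\sqrt{2S}\,\|\mathbf v\|_\infty$ and define
$$\tau=\min\Big\{\ell\in\mathcal L:\ |\mathbf v^{\mathsf H}\bar Z_\ell|>2b\sqrt{\kappa/\ell}\ \text{ or }\ \ell=N\Big\}, \tag{11}$$
$$h_{\ell,\omega}(\mathbf v)=\mathbf 1\{\tau=\ell\}\,\operatorname{Re}\big[(\mathbf v^{\mathsf H}\bar X_\ell)(\mathbf v^{\mathsf H}\bar Y_\ell)^*\big],\qquad\ell\in\mathcal L. \tag{12}$$
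These definitions do not involve $\mathbf x$, and $h_{\ell,\omega}$ is determined by the first $\ell$ triples of $\omega$. *For each $\ell$ there are thus at most $(4p)^{3\ell}$ distinct functions $h_{\ell,\omega}$.*

*Lemma 3:* Let $X$ be a random element of $\mathcal D$ with mean $\mathbf x$, and let $\omega$ consist of $3N$ independent copies of $X$. Then, pointwise on $\mathbb C^p$,
$$\sum_{\ell\in\mathcal L}\mathbb E_\omega h_{\ell,\omega}=f_{\mathbf x}, \tag{13}$$
$$\sum_{\ell\in\mathcal L}\ell\,\mathbb E_\omega h_{\ell,\omega}^2\le38\kappa S\,\big(g_{\mathbf x}+\mathbb E_X\,g_{X/\sqrt{2S}}\big). \tag{14}$$

*Proof:* Fix $\mathbf v$, and put $t=|\mathbf v^{\mathsf H}\mathbf x|$ and $\sigma^2=\mathbb E|\mathbf v^{\mathsf H}X|^2$. Since $|\mathbf v^{\mathsf H}X|\le b$, we have $t\le\sigma\le b$.

The variables $\tau,\bar X_\ell,\bar Y_\ell$ are independent. Hence $\mathbb E h_{\ell,\omega}(\mathbf v)=\Pr(\tau=\ell)\,t^2$, which sums to (13). Likewise, since $\mathbb E|\mathbf v^{\mathsf H}\bar X_\ell|^2\le t^2+\sigma^2/\ell$, the left side of (14) is at most
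$$\mathbb E\big[\tau(t^2+\sigma^2/\tau)^2\big]\le t^2\,\mathbb E[\tau t^2]+2b^2t^2+b^2\,\mathbb E[\sigma^2/\tau]. \tag{15}$$

By (7), outside an event of probability at most $4Ne^{-\kappa/4}=4NS^{-6}\le1/N$,
$$|\mathbf v^{\mathsf H}\bar Z_\ell-\mathbf v^{\mathsf H}\mathbf x|\le b\sqrt{\kappa/\ell}\quad\text{for all }\ell\in\mathcal L. \tag{16}$$
When (16) holds, the stopping rule gives two bounds.

- We have $\tau t^2\le18\kappa b^2$. This is clear if $\tau=1$. Otherwise the threshold in (11) was not crossed at $\ell=\tau/2$, so $t\le3b\sqrt{2\kappa/\tau}$.
- We have $\sigma^2/\tau\le t^2+\sigma^2/N$. This is clear if $\tau=N$. Otherwise the threshold was crossed at $\ell=\tau$, so $t\ge b\sqrt{\kappa/\tau}\ge\sigma/\sqrt\tau$.

When (16) fails, we still have $\tau t^2\le Nb^2$ and $\sigma^2/\tau\le\sigma^2$. Consequently,
$$\mathbb E[\tau t^2]\le(18\kappa+1)b^2,\qquad\mathbb E[\sigma^2/\tau]\le t^2+2\sigma^2/N.$$
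As $\kappa\ge4$ and $N\ge2S$, the right side of (15) is at most
$$b^2\big[(18\kappa+4)t^2+2\sigma^2/N\big]\le19\kappa b^2\big[t^2+\sigma^2/(2S)\big].$$
This is the right side of (14) evaluated at $\mathbf v$. ∎

Finally, we combine the three lemmas.

*Proof of Theorem 2:* Let $K$ be as in Lemma 1 and take $c_1=12\cdot10^6$, so that (4) reads
$$n\ge10^6\,\delta_S^{-2}K^2S\log p\,\log^2S. \tag{17}$$
Set $\lambda=\delta_S/(304\kappa SK^2)$. Apply Lemma 2 to each distinct function $h_{\ell,\omega}$, with $\lambda\ell$ in place of $\lambda$ and with $u=4\ell\log(4p)$. The total failure probability is at most $2\sum_{\ell\ge1}(4p)^{-\ell}<1/p$. Hence, with probability exceeding $1-5/p$, we have both (9) and
$$\big|(\widehat P-P)h_{\ell,\omega}\big|\le\frac{\lambda\ell}2(\widehat P+P)h_{\ell,\omega}^2+\frac{4\log(4p)}{\lambda n}\quad\text{for all }\ell\in\mathcal L,\ \omega\in\mathcal D^{3N}. \tag{18}$$

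Fix signs and a set $\Omega$ for which (9) and (18) hold. Given $\mathbf x\in\Sigma$, draw $\omega$ as in Lemma 3, average (18) over $\omega$, and sum over $\ell$. Using $Pf_{\mathbf x}=1$, (13), and (14), we obtain
$$|\widehat Pf_{\mathbf x}-1|\le19\lambda\kappa S\,(\widehat P+P)\big(g_{\mathbf x}+\mathbb E_X\,g_{X/\sqrt{2S}}\big)+\frac{4|\mathcal L|\log(4p)}{\lambda n}.$$
Both $\mathbf x$ and $X/\sqrt{2S}$ lie in $\Sigma$, so (9) bounds the first term by
$$38\lambda\kappa SK^2(3+\Delta)=\delta_S(3+\Delta)/8.$$
Since $|\mathcal L|\le5\log S$ and $\log(4p)\le3\log p$, (17) bounds the second term by
$$\frac{60\cdot304\cdot24\,K^2S\log p\,\log^2S}{\delta_Sn}\le\frac{\delta_S}2.$$
Maximizing over $\mathbf x$ and using $\delta_S<1$ gives $\Delta\le\frac78\delta_S+\frac18\Delta$. Thus $\Delta\le\delta_S$. This proves Theorem 2 and, by Remark 1, Theorem 1. ∎

## III. APPLICATION: PILOTS FOR SPARSE MULTIPLE-ANTENNA CHANNELS

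### A. Problem Setup

The training scheme of [4, Section III] concerns a channel with $N_T$ transmit antennas, $N_o$ subcarriers, and $L\le N_o$ taps. It selects a uniformly random set of $N_{tr}$ pilot subcarriers. On pilot $j$ it sends a vector $\mathbf s_j\in\{\pm N_{tr}^{-1/2}\}^{N_T}$, with all signs independent and uniform.

Let $\mathbf F_r$ denote the $r\times r$ unitary Fourier matrix, and let $\mathbf u_j=(e^{-2\pi\mathrm ijq/N_o})_{q=0}^{L-1}$. Each column of the unknown channel matrix is observed, up to scaling and noise, through the matrix $\mathbf T$ with rows $\mathbf s_j^{\mathsf T}(\mathbf u_j^{\mathsf T}\otimes\mathbf F_{N_T}^*)$. When these columns are $d$-sparse, the estimator in [4] requires $\mathbf T\in RIP(2d,0.3)$.

### B. Number of Pilot Subcarriers

*Corollary 1:* Suppose that $d\ge2$, $N_o>2$, and
$$N_{tr}\ge23c_1\,d\,\log^2(N_oN_T)\log^2(2d).$$
Then $\mathbf T\in RIP(2d,0.3)$ with probability exceeding $1-5/(N_oN_T)$.

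*Proof:* In Definition 2, take $\mathbf U=\mathbf F_{N_o}\otimes\mathbf F_{N_T}^*$, $m=N_o$, $k=N_T$, and $n=N_{tr}$. Then $\mu_{\mathbf U}=1$, and $\mathbf T$ is distributed as the first $N_TL$ columns of $\mathbf A$. Deleting columns preserves (1), so Theorem 2 applies with $S=2d$ and $\delta_S=0.3$. ∎

For $N_T\le N_o$, this asks for on the order of $d\log^2d\,\log^2N_o$ pilots, compared with $d\log^6N_o$ in [4, Theorem 4].

## IV. DISCUSSION

We have derived the RIP of structurally-subsampled unitary matrices from an identity, a second-moment bound, and a union bound. The constants were not optimized. The proof also shows how the block length enters. The number $K$ is used only through (9) and (17). Since $\|\mathbf v_i\|_\infty^2\le k\mu_{\mathbf U}^2$ always, (9) holds surely with $K^2=k\mu_{\mathbf U}^2$. Condition (4) can therefore be relaxed to
$$n\ge c_1\delta_S^{-2}\mu_{\mathbf U}^2S\,\min\{k,\log p\}\,\log p\,\log^2S. \tag{19}$$
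This agrees with the suggestion in [4, Section IV] that the price of mixing rows should depend on $k$.

We close by relating the argument to existing work. The proof in [4] passes to Bernoulli sampling, symmetrizes, and bounds an expectation by the main lemma of Rudelson and Vershynin [3]. It then applies a Banach-space tail inequality of Ledoux and Talagrand [10]. The lemma of [3] itself requires Dudley's entropy integral and two covering estimates. For ordinary row subsampling, Dirksen [11] merged the expectation and tail steps by generic chaining, while keeping the entropy estimates of [3]. None of these tools is used here.

The closest work, and the most elementary earlier argument that we know, is that of Haviv and Regev [12] on ordinary row subsampling. It follows an approach of Bourgain [13], which Chkifa et al. [14] also developed. Haviv and Regev sort the rows by the first scale at which a Maurey approximation crosses a threshold, and our rule (11) is modeled on that idea. They then fix accurate approximations and track the resulting errors and exceptional rows. Because the accuracy must improve as $\delta_S$ decreases, their simpler analysis costs a factor $\delta_S^{-4}$, which is too large for Theorem 1. Their refined analysis adds a doubly indexed family of truncated increments and still loses logarithms of $1/\delta_S$. Brugiapaglia et al. [15] recast the method as generic chaining. They obtain the row count $\delta_S^{-2}K^2S\log p\,\log^2(SK^2/\delta_S)$, up to a constant, for independent, identically distributed isotropic rows with entries bounded by $K$.

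What we add is the exact identity (13). Dyadic scales remain, but the threshold test only selects a sample size, and fresh samples supply the estimate. A wrong decision by the test therefore affects a second moment and never creates a bias. This is why the family (12) does not depend on $\delta_S$, and why no increments, truncations, or exceptional sets of rows appear in Lemma 3.

Two further ingredients have precedents. Choosing a sample size from a preliminary sample goes back at least to Stein [16]. Averaging a uniformly valid inequality over random approximations is familiar from the margin bounds of Schapire et al. [17] and from PAC-Bayesian arguments, which Oliveira [18] applied to lower tails of random quadratic forms.

Lastly, (19) is not the best known row count in every regime. For $k=1$ and $\mu_{\mathbf U}=1$, Burstein, Iosevich, and Krause [19] recently showed that on the order of $\delta_S^{-5}S\log(2ep/S)\log(2S/\delta_S)$ rows suffice, which is smaller at fixed $\delta_S$. Their longer argument combines entropic descent with a count of correction records on two independent samples. Our proof does not recover that saving, which Theorem 1 does not require.

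## APPENDIX

### PROOF OF LEMMA 1

The $(j,j')$ entry of $\mathbf R^{\mathsf H}\mathbf R$ is $a_ja_{j'}$ if $j$ and $j'$ lie in the same block, and zero otherwise. Hence $\mathbb E[\mathbf R^{\mathsf H}\mathbf R]=\mathbf I_p$, and $Pf_{\mathbf x}=\mathbb E\|\mathbf{RUx}\|_2^2=1$ for $\mathbf x\in\Sigma$.

Each entry of $\mathbf v_i$ is a sum of $k$ independent centered terms of modulus at most $\mu_{\mathbf U}\sqrt{m/p}=\mu_{\mathbf U}/\sqrt k$. By (7) with $s=12\log p$ and a union bound over the $p$ entries,
$$\Pr(\|\mathbf v_i\|_\infty>K)\le4p^{-2}.$$
Also $\|\mathbf v_i\|_2^2=mk=p$, so $g_{\mathbf x}(\mathbf v_i)\le p^2$ always. It follows that
$$Pg_{\mathbf x}\le K^2Pf_{\mathbf x}+p^2\cdot4p^{-2}=K^2+4\le2K^2,$$
where we used $\mu_{\mathbf U}\ge1$. With probability at least $1-4/p$, all $m\le p$ rows satisfy $\|\mathbf v_i\|_\infty\le K$. In that case $\widehat Pg_{\mathbf x}\le K^2\widehat Pf_{\mathbf x}\le K^2(1+\Delta)$ for every $\mathbf x\in\Sigma$. Adding the two bounds gives (9). ∎
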